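# Competing to Be Favored: Equilibrium Information in Allocation with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are $n$ ex ante identical agents competing for one good. Each publicly chooses an experiment about his own type. The principal then runs her optimal mechanism with costly verification, breaking ties by an equal lottery. Chen, Hu and Yang (2022) left the equilibria of this game open. We show that a symmetric equilibrium exists whenever the reserve value differs from the mean type, and that its payoffs are unique if $n\ge3$. For two agents and a reserve that never binds, we prove uniqueness and construct the equilibrium. If the reserve is below the mean, information collapses at a sharp threshold: every equilibrium ends in an unchecked lottery exactly when the checking cost is at least the gap between the average of the top $1/n$ of types and the mean. With nonnegative types and a reserve below all types, we give tight bounds on the share of her full-information payoff that the principal keeps in symmetric equilibrium. This share can approach $1/n$.

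## 1 Introduction

This paper studies allocation with costly verification when the agents decide what there is to verify. A principal has one good, several claimants and no monetary transfers, as in Ben-Porath, Dekel and Lipman (2014). Each agent first chooses an experiment about the value of giving the good to him. The design of the experiment is public. Its result is private, but the principal can check it at a cost $c$. Having seen the designs, she runs her optimal mechanism.

The timing fits the usual applications. A startup chooses how demanding a pilot to run before it approaches an investor. A town commissions a study of its own needs before it applies for a hospital. In both cases the method is easier to observe than the findings.

Chen, Hu and Yang (2022), henceforth CHY, solve several problems in which a single designer controls the information, and they propose the game among the agents as a direction for further work. They argue that full revelation is an equilibrium in the limit of many agents, and they give an example without a symmetric pure equilibrium. They leave open what the equilibria are.

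The difficulty is that an experiment has two uses. An informative experiment can produce a signal high enough to justify a check. An uninformative one makes checking less useful, and so makes the agent a better candidate to be *favored*, that is, to receive the good by default. We obtain four results on this conflict, for ex ante identical agents and ties broken by an equal lottery.

First, a symmetric mixed equilibrium exists whenever the principal's reserve value differs from the mean type $\mu$. With three or more agents, all symmetric equilibria give the same payoffs. The same holds with two agents if the reserve never binds, and in that case we construct the equilibrium for every prior with a positive density.

Second, competition can fail completely. Suppose the reserve is below $\mu$, and let
$$c_n=\mathbb E[\,t\mid t\text{ is in the top }1/n\text{ of the prior}\,]-\mu .$$
If $c\ge c_n$, then in every equilibrium, symmetric or not, the principal checks nobody and holds a lottery. She earns her principal-worst payoff, although full information would still be valuable to her for a range of such costs. If $c<c_n$, she does strictly better in every equilibrium. CHY show that a single agent's preferred information is principal-worst. Thus $c_n$ marks exactly where competition overturns that conclusion.

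Third, we measure the loss when types are nonnegative and the reserve is below all of them. With $\tau=\mu+c_n$, the principal keeps at least the fraction $\max\{1/n,\ \frac12(1-c/\tau)_+^2\}$ of her full-information payoff in symmetric equilibrium. Neither term can be improved. A cost that is negligible relative to the highest type can reduce her payoff by a factor close to $n$.

Fourth, the loss can persist in large markets. Suppose the number of goods grows in proportion to the number of agents and the reserve never binds. Then her payoff per good in symmetric equilibrium converges to that of the better of two crude policies: holding a lottery, or checking every recipient under full information.

Section 2 describes the model and Section 3 recalls the optimal mechanism. Section 4 analyzes the equilibria and Section 5 the principal's payoff. Section 6 treats multiple goods, and Section 7 concludes. Proofs are collected in Appendix A.

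### Related literature

The paper draws on three lines of work.

The first is costly verification, which goes back to Townsend (1979). The mechanism we use is due to Ben-Porath, Dekel and Lipman (2014). For its description by scores and its extensions, see Ben-Porath, Dekel and Lipman (2019), Chua, Hu and Liu (2019) and Hu and Li (2026). These papers take information as given. CHY introduce information design in the manner of Roesler and Szentes (2017), and our game is the one in their Appendix C.

The second is competitive persuasion without frictions (Boleslavsky and Cotton, 2015; Au and Kawai, 2020; Hwang, Kim and Boleslavsky, 2023; Du et al., 2024; see also Whitmeyer, 2026). There an agent can escape an interior tie by a small change in his experiment. Here this fails at one score, and the failure causes the collapse. Banerjee et al. (2025) show that the frictionless price of anarchy lies between 2 and 4 for identical agents. With costly verification, the corresponding ratio is $n$.

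The third is persuasion in search markets (Au and Whitmeyer, 2023; Ding et al., 2023; Du et al., 2026). A firm's experiment there also determines its priority, but priority goes to more informative experiments, whereas here it goes to less informative ones. From Au and Whitmeyer we borrow the idea of solving for the distribution of a transformed value and then splitting it into pure strategies.

As for methods, the existence proof passes to a limit of continuous games, in the spirit of Simon and Zame (1990). The uniqueness proof for $n\ge3$ shows that the game is monotone in the sense of Minty (1962). The two-agent proof uses the price functions of Dworczak and Martini (2019) and the equilibrium shape found by Hwang, Kim and Boleslavsky (2023).

## 2 The model

### 2.1 Preliminaries

There are $n\ge2$ agents. Giving the good to agent $i$ is worth $t_i$ to the principal, and keeping it is worth $R\ge0$. The types are independent draws from a distribution $F$ with mean $\mu$ and a positive density on $[\underline t,\bar t]\subset[0,\infty)$. We assume throughout that $R\ne\mu$. Each agent maximizes his probability of receiving the good.

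Nobody observes the types. An *experiment* gives an agent a signal $s$ with $\mathbb E(t\mid s)=s$, independently across agents. We identify it with the distribution $G$ of $s$. Let
$$I_G(x)=\int_{-\infty}^xG(y)\,dy,$$
and write $G\preceq F$ if $G$ and $F$ have the same mean and $I_G\le I_F$. By Blackwell (1953), the set of experiments is $\mathcal G_F=\{G:G\preceq F\}$.

The principal can learn an agent's signal at cost $c>0$. Two constants recur:
$$m=\mu+c,\qquad r=R+c .$$

### 2.2 Direct mechanisms

Given reports $\mathbf s$, a direct mechanism gives the good to agent $i$ with probability $p_i(\mathbf s)$. It does so after a check with probability $q_i(\mathbf s)$, and a detected liar gets nothing. Let $\hat p_i$ and $\hat q_i$ be the expectations over the other agents' signals. The principal solves
$$
\begin{aligned}
\max_{p,q}\quad&\mathbb E\sum_i\big[p_i(\mathbf s)(s_i-R)-c\,q_i(\mathbf s)\big]\\
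\text{subject to}\quad&0\le q_i\le p_i,\quad \sum_ip_i\le1,\quad \hat p_i(s_i)\ge\hat p_i(s_i')-\hat q_i(s_i')\quad\text{for all }i,s_i,s_i'.
\end{aligned}\tag{MD}
$$
Her gross payoff $Y$ is $R$ plus the value of (MD).

### 2.3 The information acquisition game

The agents simultaneously choose experiments $G_i\in\mathcal G_F$, possibly at random. The realized experiments become public, and the principal runs the solution of (MD) given in Proposition 1. An *equilibrium* is a Nash equilibrium of the resulting game among the agents. Since the principal reacts to the realized experiment, a lottery over experiments is not equivalent to their average.

## 3 Benchmark optimal mechanism for given experiments

The *threshold* $s^*$ of an experiment $G$ is defined by
$$I_G(s^*)=c.\tag{TH}$$
The agent's *score* is $X=\max\{s,s^*\}$, and we write $J_G$ for its distribution. By (TH),
$$\mathbb EX=m\qquad\text{and}\qquad I_{J_G}=(I_G-c)_+ .\tag{1}$$
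Let $M=\max_iX_i$.

**Proposition 1** (Ben-Porath, Dekel and Lipman, 2014, 2019). *The following mechanism solves (MD).*

1. *If $M<r$, the principal keeps the good. Otherwise it goes to an agent with the highest score, and ties are broken by an equal lottery.*
2. *Agent $i$ is checked with interim probability $\hat p_i(s_i)-\varphi_i$, where $\varphi_i$ is his probability of winning with score $s_i^*$.*

*The principal's payoff is $Y=\mathbb E\max\{M-c,R\}$.*

Write $t^*$ for the threshold of $F$, and $F^*=J_F$ for the score distribution under full information. Every threshold lies in $[t^*,m]$. We call the reserve *slack* if $r\le t^*$, in which case the good is always allocated. This holds, for instance, if $R\le\underline t$.

We call an experiment *idle* if $s^*=m$. Equivalently, its signal never exceeds $m$, so that its score is the constant $m$. Null information is idle. If $R<\mu$ and all agents are idle, the mechanism is an equal lottery without checks. It yields $Y=\mu$, which is the principal-worst payoff of CHY.

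## 4 Equilibrium information

### 4.1 Feasible scores

For $\alpha,w\in(0,1]$, define
$$b(\alpha)=\frac1\alpha\int_{1-\alpha}^1F^{-1}(y)\,dy,\qquad A(w)=\frac1w\Big(c+\int_0^wF^{-1}(y)\,dy\Big).$$
The function $b$ gives the average of the top $\alpha$ share of types. It is continuous and strictly decreasing. The *$\alpha$-test* is the experiment that reveals only whether the type is in that share. Let
$$\tau=b(1/n),\qquad c_n=\tau-\mu .$$

**Lemma 1.** *A distribution $J$ is the score distribution of some experiment if and only if $J\preceq F^*$ and the lowest point $a$ of its support carries a mass $w>0$ with $a\ge A(w)$. If the experiment is not idle, then $a<m$ and $b(1-w)>m$.*

Every experiment therefore has an atom at its lowest score. This atom does not become small as the experiment approaches an idle one. Hence an idle agent cannot raise his score slightly with probability near one, as he could if checking were free. The next lemma says that every other agent can.

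**Lemma 2.** *Let $\Psi:\mathbb R\to[0,1]$ be nondecreasing, and suppose $\int\Psi(x-)\,dJ_{G'}(x)\le v$ for every experiment $G'$. Then $\int\Psi\,dJ_G\le v$ for every experiment $G$ that is not idle.*

### 4.2 Existence and uniqueness

Let $\mathcal K$ be the convex set of score distributions generated by mixed strategies. Suppose an agent's score has distribution $J$ and each rival's has distribution $H$. His payoff is then
$$u(J,H)=\int_{[r,\infty)}\int_0^1\big(H(x-)+z\,\Delta H(x)\big)^{n-1}dz\,dJ(x),$$
where $\Delta H(x)$ is the mass of $H$ at $x$. A symmetric equilibrium corresponds to an $H\in\mathcal K$ with $u(J,H)\le u(H,H)$ for all $J\in\mathcal K$.

**Lemma 3.** *For any distributions $H$ and $J$,*
$$u(J,H)+u(H,J)\ge u(H,H)+u(J,J).$$
*If $n\ge3$, equality holds only when $H$ and $J$ coincide as measures on $[r,\infty)$.*

**Proposition 2.** *Given $n$, $F$, $c$ and $R\ne\mu$:*

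1. *A symmetric equilibrium exists.*
2. *In every symmetric equilibrium, experiments that are not idle contribute no atom to the score distribution on $[r,\infty)$.*
3. *A distribution $H\in\mathcal K$ is a symmetric equilibrium score distribution if and only if $u(H,J)\ge u(J,J)$ for all $J\in\mathcal K$.*
4. *If $n\ge3$, all symmetric equilibria have the same score distribution on $[r,\infty)$, and hence the same payoffs for the agents and the principal.*

With a slack reserve, $u(J,J)=1/n$. Part 3 then says that the symmetric equilibrium strategies are exactly those that guarantee an equal share against any strategy common to the rivals.

### 4.3 The collapse of information

**Proposition 3.** *Suppose $R<\mu$.*

1. *If $c\ge c_n$, a strategy profile is an equilibrium if and only if every agent is idle with probability one. The same holds for coarse correlated equilibria. In all of them, nobody is checked and $Y=\mu$.*
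2. *If $c<c_n$, then $Y>\mu$ in every equilibrium. If the reserve is also slack, there is no symmetric equilibrium in pure strategies.*
3. *Let $n\ge3$ and $\alpha_n=1-n^{-1/(n-1)}$, so that $b(\alpha_n)-\mu<c_n$. If $c\ge b(\alpha_n)-\mu$, agents are idle with positive probability in every symmetric equilibrium.*

To see where the threshold comes from, suppose all rivals are idle. An agent can then have a $1/n$ share of the lottery. To beat the lottery he needs a signal above $\mu+c$. But any experiment that can produce such a signal lowers his threshold, and so removes him from the lottery when the signal is low. The exchange is profitable exactly when such a signal can arrive with probability above $1/n$, that is, when $b(1/n)>\mu+c$.

Full information gives the principal more than $\mu$ whenever $c<\bar t-\mu$, and $c_n<\bar t-\mu$ for every $n$. Between these two costs, valuable information is available for free and none of it is acquired. Parts 1 and 2 also show that, with a slack reserve and $c<\bar t-\mu$, full revelation is not an equilibrium for any finite $n$.

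### 4.4 Two agents

In the *costless game with prior $P$*, each agent chooses any score distribution $J\preceq P$ and the higher score wins.

**Proposition 4.** *Let $n=2$, let the reserve be slack, and let $c<c_2$. Put $\lambda=\min\{F(t^*),\frac12\}$ and $a_0=A(\lambda)$. All symmetric equilibria have the same score distribution $H$.*

1. *If $F(t^*)\ge\frac12$, then $a_0=2m-\tau$, the distribution $H$ is uniform on $[a_0,\tau]$, and $Y=\mu+(c_2-c)/3$.*
2. *If $F(t^*)<\frac12$, then $a_0=t^*$ and $H$ is the symmetric equilibrium of the costless game with prior $F^*$. It is the only $H\preceq F^*$ that is continuous, has a support of the form $[t^*,\bar x]$, is convex there, and is locally affine at every point of $(t^*,\bar x)$ where $I_H<I_{F^*}$. If $F$ is concave, then $H$ is uniform on $[t^*,2m-t^*]$ and $Y=\mu+(m-t^*)/3$.*
3. *In both cases $H$ is affine on $[a_0,a_0+2d]$, where $H(a_0+d)=\lambda$. The following strategy is a symmetric equilibrium. Draw $\theta$ uniformly from $[0,d]$. Choose the experiment that has mass $\lambda$ at each of the signals $a_0+\theta-c/\lambda$ and $a_0+2d-\theta$, and that coincides with $H$ above $a_0+2d$.*

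The agents thus randomize over their claim to be favored. A higher $\theta$ buys a higher threshold, $a_0+\theta$, at the price of a weaker second signal.

**Example 1.** Let $n=2$ and $R=0$, and let $F$ be uniform on $[0,1]$. Then $c_2=1/4$, and $t^*=\sqrt{2c}$ for $c\le1/2$. The equilibrium payoff is
$$
Y=\begin{cases}\frac23-\frac13\big(\sqrt{2c}-c\big)&\text{if }c\le1/8,\\[2pt] \frac12+\frac13\big(\frac14-c\big)&\text{if }1/8\le c\le1/4,\\[2pt] \frac12&\text{if }c\ge1/4.\end{cases}
$$
A small cost causes a loss of order $\sqrt c$. Suppose instead that the principal committed in advance to select and check the higher report. Full revelation would then be an equilibrium and she would earn $\frac23-c$, which is more whenever $c<1/8$.

Example 3 of CHY has this prior with $c=1/8$ and $R=1/4$, so its reserve is slack. Proposition 4 solves it. Each agent draws $\theta$ uniformly from $[0,1/8]$ and uses two equally likely signals, $\frac14+\theta$ and $\frac34-\theta$. CHY also leave open whether their idle profile is an equilibrium when $c>1/4$. By Proposition 3, it is.

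## 5 The principal's payoff

Let $Y^{FI}$ be the principal's payoff when all agents are fully informed. CHY show that this information is principal-optimal.

**Proposition 5.** *Suppose $R\le\underline t$.*

1. *In every symmetric equilibrium,*
$$Y\ \ge\ \mu+\frac{(c_n-c)_+^2}{2\tau}\ \ge\ \max\Big\{\frac1n,\ \frac12\Big(1-\frac c\tau\Big)_+^2\Big\}\,Y^{FI}.$$
2. *For each $n$ there is a sequence of priors on $[0,1]$ and costs $c\to0$ along which $Y/Y^{FI}\to1/n$ in every equilibrium.*
3. *For each $\gamma\in(0,1)$ there is a sequence of instances with $c/\tau=\gamma$ and $n\to\infty$ along which $Y/Y^{FI}\to\frac12(1-\gamma)^2$ in symmetric equilibrium. Along it, the probability that an agent is idle tends to $\gamma$.*

The extreme instances are those in which nearly all value comes from rare breakthroughs. A check is then very cheap compared with a breakthrough, so it hardly matters under full information. Competing agents, however, dilute breakthroughs in order to pass more often. The relevant comparison is between $c$ and the diluted value $\tau$.

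## 6 Multiple goods

Now let the principal have $k$ identical goods, with $1\le k<n$. Each agent wants one, and the reserve is slack. The optimal mechanism serves the $k$ highest scores, and we again break ties by an equal lottery.

**Proposition 6.** *A symmetric equilibrium exists. Fix $F$ and $c$, and let $n\to\infty$ with $k/n\to\alpha\in(0,1)$. Along any sequence of symmetric equilibria,*
$$Y/k\ \to\ \max\{\mu,\ b(\alpha)-c\}.$$
*The limit of $Y^{FI}/k$ is strictly larger whenever $1-\alpha<F(t^*)<1$.*

Under full information, a lottery yields $\mu$ per good, and checking every recipient yields $b(\alpha)-c$ in the limit. When $1-\alpha<F(t^*)<1$, the optimal mechanism improves on both by checking only the strongest claims. The agents' choice of information removes all of this improvement.

## 7 Concluding remarks

A principal who saves on checks by favoring an agent creates a prize for being uninformative. We have determined when this prize eliminates useful information and how much it can cost her.

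Some questions remain. For $n\ge3$ and $c<c_n$, Proposition 2 pins down the symmetric equilibrium but gives no closed form, and we have not classified the asymmetric equilibria. We have also left aside the case $R=\mu$, and uniqueness for two agents when the reserve can bind. Finally, the collapse theorem uses the symmetry of the agents and of the lottery. Under a fixed priority order, an idle profile gives all agents but one a zero payoff, so it is not an equilibrium when $c<\bar t-\mu$. Which tie-breaking rule serves the principal best is open.

## References

Au, P. H., and K. Kawai (2020). "Competitive information disclosure by multiple senders." *Games and Economic Behavior* 119, 56–78.

Au, P. H., and M. Whitmeyer (2023). "Attraction versus persuasion: Information provision in search markets." *Journal of Political Economy* 131, 202–245.

Banerjee, S., K. Munagala, Y. Shen, and K. Wang (2025). "The price of competitive information disclosure." arXiv:2504.10459.

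Ben-Porath, E., E. Dekel, and B. L. Lipman (2014). "Optimal allocation with costly verification." *American Economic Review* 104, 3779–3813.

Ben-Porath, E., E. Dekel, and B. L. Lipman (2019). "Mechanisms with evidence: Commitment and robustness." *Econometrica* 87, 529–566.

Blackwell, D. (1953). "Equivalent comparisons of experiments." *Annals of Mathematical Statistics* 24, 265–272.

Boleslavsky, R., and C. Cotton (2015). "Grading standards and education quality." *American Economic Journal: Microeconomics* 7(2), 248–279.

Chen, Y.-C., G. Hu, and X. Yang (2022). "Information design in allocation with costly verification." arXiv:2210.16001.

Chua, G. A., G. Hu, and F. Liu (2019). "Optimal multi-unit allocation with costly verification." SSRN 3407031.

Ding, B., Y. Feng, C.-J. Ho, W. Tang, and H. Xu (2023). "Competitive information design for Pandora's box." *Proceedings of SODA*; arXiv:2103.03769.

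Du, Z., H. Fu, Y. Qin, and Z. Wang (2026). "Algorithmic information design for searchers with uncertain alternatives." arXiv:2606.03527.

Du, Z., W. Tang, Z. Wang, and S. Zhang (2024). "Competitive information design with asymmetric senders." *Proceedings of EC*.

Dworczak, P., and G. Martini (2019). "The simple economics of optimal persuasion." *Journal of Political Economy* 127, 1993–2048.

Glicksberg, I. L. (1952). "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points." *Proceedings of the American Mathematical Society* 3, 170–174.

Hu, G., and Y. Li (2026). "Vertical assignment with costly verification." arXiv:2612.01204.

Hwang, I., K. Kim, and R. Boleslavsky (2023). "Competitive advertising and pricing." Working paper.

Minty, G. J. (1962). "Monotone (nonlinear) operators in Hilbert space." *Duke Mathematical Journal* 29, 341–346.

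Roesler, A.-K., and B. Szentes (2017). "Buyer-optimal learning and monopoly pricing." *American Economic Review* 107, 2072–2080.

Simon, L. K., and W. R. Zame (1990). "Discontinuous games and endogenous sharing rules." *Econometrica* 58, 861–872.

Townsend, R. M. (1979). "Optimal contracts and competitive markets with costly state verification." *Journal of Economic Theory* 21, 265–293.

Whitmeyer, M. (2026). "Distributional competition." arXiv:2601.22112.

## Appendix A: Proofs

### Proof of Proposition 1

Take any feasible mechanism and let $\varphi_i=\inf\hat p_i$. Incentive compatibility gives $\hat q_i\ge\hat p_i-\varphi_i$. Since $c=\mathbb E(X_i-s_i)$ and $X_i\ge s_i$, the objective is at most
$$\sum_i\Big(\mathbb E[\hat p_i(s_i)(s_i-r)]+\varphi_ic\Big)\le\sum_i\mathbb E[\hat p_i(s_i)(X_i-r)]\le\mathbb E(M-r)_+ .$$
In the stated mechanism, $\hat p_i$ is nondecreasing and equals $\varphi_i$ on $\{s_i\le s_i^*\}$. Put $q_i=p_i\,(1-\varphi_i/\hat p_i)$, with $q_i=0$ where $\hat p_i=0$. This mechanism is feasible and makes every inequality an equality. ∎

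### Proof of Lemma 1

Let $Q(w)=\int_0^wF^{-1}$. An event $E$ of probability $w$ satisfies $\mathbb E[t\mathbf 1_E]\ge Q(w)$. Also, $I_F(x)\ge wx-Q(w)$ for all $x$ and $w$.

Suppose $J=J_G$. Then (1) gives $J\preceq F^*$. The lowest point of $J$ is $a=s^*$, with mass $w=G(a)>0$. Because the signal is unbiased,
$$c=wa-\mathbb E[t\mathbf 1_{s\le a}]\le wa-Q(w),$$
so $a\ge A(w)$. If $G$ is not idle, then $a<m$ and $w<1$. Since $wA(w)=m-(1-w)b(1-w)$, the inequality $A(w)<m$ gives $b(1-w)>m$.

Conversely, let $J$ satisfy the two conditions. Then $a\ge t^*$, because $J\preceq F^*$. Obtain $G$ from $J$ by moving the atom at $a$ to $a-c/w$, so that $G$ has mean $\mu$. For $x\ge a$,
$$I_G(x)=I_J(x)+c\le I_{F^*}(x)+c=I_F(x).$$
For $x\le a$,
$$I_G(x)=(c+w(x-a))_+\le(wx-Q(w))_+\le I_F(x).$$
Hence $G\in\mathcal G_F$. Its threshold is $a$, so $J_G=J$. ∎

### Proof of Lemma 2

Fix a small $\delta>0$. Since $F$ has no atom at $\bar t$, neither does $G$. Choose $y<\bar t$ with $G(y)>1-\delta$. For $\varepsilon\in(0,\delta)$, modify the experiment by an independent randomization:

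- With probability $\delta$, send a blank message.
- With probability $\varepsilon$, send an independent draw from $G$ if $t>y$, and a separate special message if $t\le y$.
- Otherwise, send the original signal $s$.

Call the result $G'$. After a numerical message $x$, the posterior mean is a strict convex combination of $x$ and $\mathbb E(t\mid t>y)$. It therefore exceeds $x$ whenever $x\le y$.

Let $s^*<m$ be the threshold of $G$. As $\varepsilon\to0$,
$$I_{G'}(s^*)\to(1-\delta)c+\delta(s^*-\mu)_+<c .$$
So for small $\varepsilon$, the threshold of $G'$ exceeds $s^*$. The new score then strictly exceeds the old one whenever the original signal is sent and $s\le y$. This event has probability at least $1-3\delta$. Therefore
$$v\ge\int\Psi(x-)\,dJ_{G'}\ge\int\Psi\,dJ_G-3\delta .$$
Let $\delta\to0$. ∎

### Proof of Lemma 3

Consider the points
$$\big(H(x-)+z\Delta H(x),\ J(x-)+z\Delta J(x)\big),\qquad x\in\mathbb R,\ z\in[0,1].$$
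They form a continuous nondecreasing curve $(h,j)$ from $(0,0)$ to $(1,1)$. Parametrize it by $y=(h+j)/2$, so that $h$ and $j$ are Lipschitz. With $y_0=(H(r-)+J(r-))/2$, we have
$$u(J,H)=\int_{y_0}^1h^{n-1}\,dj,$$
and similarly for the other three payoffs. Define
$$D=\frac{h^n-j^n}{n}-j^{n-1}(h-j),\qquad C=h^{n-1}-j^{n-1}-(n-1)j^{n-2}(h-j).$$
Both are nonnegative by convexity, and $D$ vanishes at $y=1$. Differentiation gives
$$(h^{n-1}-j^{n-1})(dj-dh)=C\,dj-dD .$$
Hence
$$u(J,H)+u(H,J)-u(H,H)-u(J,J)=D(y_0)+\int_{y_0}^1C\,dj\ \ge0 .$$

If $n\ge3$, then $C=0$ only where $h=j$. Equality thus forces $h=j$ on $[y_0,1]$, almost everywhere with respect to $dj$. By symmetry the same holds with respect to $dh$. Since $dh+dj=2\,dy$, continuity gives $h=j$ on all of $[y_0,1]$. ∎

### Proof of Proposition 2

Given a score distribution $H$, write $\Psi(x)=H(x)^{n-1}\mathbf 1_{x\ge r}$. Part 1 takes three steps.

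**Step 1. A limit of continuous games.** For $\varepsilon\in(0,1)$, add to each score an independent noise that is uniform on $[0,\varepsilon]$. The set $\mathcal G_F$ is weakly compact, and $G\mapsto J_G$ is continuous by (1), so payoffs in the perturbed game are continuous. The correspondence of best replies to a common mixed strategy then has a closed graph and nonempty convex values. By Glicksberg (1952), such a correspondence on a compact convex set of measures has a fixed point. This is a symmetric equilibrium. Denote its payoff by $v_\varepsilon$.

In that equilibrium, let $G_\varepsilon$ be an agent's experiment, $X_\varepsilon$ his perturbed score, and $H_\varepsilon$ its distribution. His rank $U_\varepsilon=H_\varepsilon(X_\varepsilon)$ is uniform. His conditional winning probability is $V_\varepsilon=U_\varepsilon^{n-1}\mathbf 1_{X_\varepsilon\ge r}$.

Take a sequence $\varepsilon\to0$ along which $v_\varepsilon\to v$ and $(G_\varepsilon,X_\varepsilon,U_\varepsilon,V_\varepsilon)$ converges in distribution to some $(G,X,U,V)$. Let $\sigma$ be the law of $G$ and $H$ the law of $X$. Then:

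- (a) Given $G$, the score $X$ has distribution $J_G$, and $\mathbb E[V\mid G]=v$.
- (b) $U$ is uniform and $H(X-)\le U\le H(X)$. Moreover $V\le U^{n-1}\mathbf 1_{X\ge r}$, with equality when $X\ne r$.
- (c) $\int\Psi(x-)\,dJ_{G'}\le v$ for every experiment $G'$.

For (a), test against continuous functions of $G$ and $X$, using $\mathbb E[V_\varepsilon\mid G_\varepsilon]=v_\varepsilon$. For (b), pass to an almost surely convergent representation and use the convergence of $H_\varepsilon$ at continuity points of $H$. For (c), a deviation to $G'$ in the perturbed game earns at least $\int H_\varepsilon(x)^{n-1}\mathbf 1_{x\ge r}\,dJ_{G'}$. Since $\liminf H_\varepsilon(x)\ge H(x-)$, Fatou's lemma applies.

**Step 2. Only idle experiments create ties.** By (c) and Lemma 2,
$$\int\Psi\,dJ_{G'}\le v\quad\text{for every }G'\text{ that is not idle.}\tag{2}$$
By (b), $V\le U^{n-1}\mathbf 1_{X\ge r}\le\Psi(X)$. On the event that $G$ is not idle, (a) and (2) force equality almost surely. So $U=H(X)$ on that event whenever $X\ge r$. Since $U$ has no atoms,
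$$\Pr(G\text{ is not idle and }X=x)=0\quad\text{for every }x\ge r.\tag{3}$$

**Step 3. The strategy $\sigma$ is an equilibrium.** By (2), an experiment that is not idle earns at most $v$ against $H$. By (3) and the equality in Step 2, $\sigma$-almost every such experiment earns exactly $v$. For idle experiments there are three cases, since $m\ne r$.

- Suppose $m<r$. They earn $0\le v$. If $\sigma$ uses them, (a) and (b) give $v=0$.
- Suppose $m>r$ and $\sigma$ does not use them. Then $H$ has no atom at $m$, so they earn $\Psi(m-)\le v$ by (c).
- Suppose $m>r$ and $\sigma$ uses them. By (3) and (b), the events $\{G\text{ idle}\}$, $\{X=m\}$ and $\{H(m-)<U<H(m)\}$ coincide almost surely. Their payoff is therefore $\mathbb E[U^{n-1}\mid X=m]=\mathbb E[V\mid G\text{ idle}]=v$.

This proves part 1.

*Part 2.* Take any symmetric equilibrium, with score distribution $H$ and payoff $v$. Then (c) holds, so (2) holds. At an atom $x\ge r$ of $H$, the winning probability is strictly below $\Psi(x)$. Hence an experiment that is not idle and has score mass at $x$ earns less than $v$. Such experiments are used with probability zero.

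*Part 3.* If $H$ is an equilibrium, Lemma 3 gives $u(H,J)-u(J,J)\ge u(H,H)-u(J,H)\ge0$. Conversely, apply the stated condition to $J_\varepsilon=(1-\varepsilon)H+\varepsilon J$. By linearity in the first argument, $u(H,J_\varepsilon)\ge u(J,J_\varepsilon)$. Letting $\varepsilon\to0$ gives $u(H,H)\ge u(J,H)$.

*Part 4.* If $H$ and $J$ are both equilibria, then $u(J,H)+u(H,J)\le u(H,H)+u(J,J)$. By Lemma 3 they coincide on $[r,\infty)$. This determines each agent's payoff, $(1-H(r-)^n)/n$, and the principal's, $R+\int_r^\infty(1-H^n)\,dx$. ∎

### Proof of Proposition 3

*Part 1.* Here $b(1/n)\le m$. By Lemma 1, an experiment that is not idle has $1-w<1/n$. So its score reaches $m$ with probability less than $1/n$. In particular, no deviation from an idle profile is profitable.

Now let an idle agent face $j$ idle rivals and $n-1-j$ others. If $j=n-1$, he earns $1/n$. Otherwise, by the union bound, all the others score below $m$ with probability greater than
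$$1-\frac{n-1-j}{n}=\frac{j+1}{n}.$$
In that event he wins with probability $1/(j+1)$, since $m>r$. So he earns more than $1/n$.

In a Nash or coarse correlated equilibrium, each agent earns at least what he would earn by being idle. This is at least $1/n$, and strictly more if some rival fails to be idle with positive probability. Payoffs sum to at most one, so all agents are idle.

*Part 2.* Choose $\alpha>1/n$ with $b(\alpha)>m$. The $\alpha$-test earns at least $\alpha$ against idle rivals. So in any equilibrium some agent, say agent 1, fails to be idle with positive probability. Given the experiments, $X_1$ and $X_2$ are independent with mean $m$, and
$$\mathbb E\max\{X_1,X_2\}=m+\tfrac12\mathbb E|X_1-X_2|.$$
This exceeds $m$ when $X_1$ is not constant. Hence $Y\ge\mathbb EM-c>\mu$.

A symmetric pure equilibrium would use an experiment that is not idle. With a slack reserve, its score has an atom at $s^*\ge r$. This contradicts Proposition 2.

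*Part 3.* For $n\ge3$ we have $(1-1/n)^{n-1}>1/e>1/n$, so $\alpha_n>1/n$. If $b(\alpha_n)\le m$, Lemma 1 gives $w>1-\alpha_n$ for every experiment that is not idle. If only such experiments were used, an idle deviator would earn more than $(1-\alpha_n)^{n-1}=1/n$. But a symmetric equilibrium payoff is at most $1/n$. ∎

### Proof of Proposition 4

With two agents and a slack reserve, $u(J,H)+u(H,J)=1$. So $H\in\mathcal K$ is an equilibrium if and only if $u(J,H)\le\frac12$ for all $J\in\mathcal K$. We also have
$$A'(w)=\frac{I_F(F^{-1}(w))-c}{w^2}.$$
Thus $A$ decreases on $(0,F(t^*)]$. Direct substitution gives $A(F(t^*))=t^*$ and $A(\frac12)=2m-\tau$.

Steps 1 and 2 find, in each case, a distribution that cannot be beaten. Step 3 shows that it lies in $\mathcal K$, and Step 4 proves uniqueness.

**Step 1. The case $F(t^*)\ge\frac12$.** Let $H$ be uniform on $[a_0,\bar x]$ with $\bar x=\tau$. Its mean is $m$. Let $P$ put mass $\frac12$ on each endpoint. This is the score distribution of the $\frac12$-test, so $H\preceq P\preceq F^*$.

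Consider an experiment whose lowest score is $a$, with mass $w$. If $a<a_0$, then $A(w)<A(\frac12)$, so $w>\frac12$. The experiment then earns at most $1-w<\frac12$ against $H$. If $a\ge a_0$, bound $H$ by its affine extension on $[a_0,\infty)$. The payoff is then at most $\frac12$, with equality only if no score exceeds $\bar x$.

So $u(J,H)\le\frac12$ on $\mathcal K$, with equality only if $J$ is supported in $[a_0,\bar x]$. In this case set $S=\emptyset$.

**Step 2. The case $F(t^*)<\frac12$.** Let $P=F^*$. In the costless game with prior $P$, the conclusion of Lemma 2 holds for every strategy, by the same construction without the blank message. The proof of Proposition 2, with no idle strategies, then shows that a symmetric equilibrium exists and that every symmetric equilibrium is atomless. Take one, $H$, and let $x_0$ and $\bar x$ be the extremes of its support.

Pooling mass near two support points at an intermediate point is feasible. So $H$ lies below the chord between any two support points. A gap $(g_1,g_2)$ in the support would violate this at $g_1$, for the chord from $x_0$ to $g_2$. Hence the support is $[x_0,\bar x]$, and $H$ is convex on $(-\infty,\bar x]$.

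Suppose $x\in[x_0,\bar x)$ and $I_H(x)<I_P(x)$. Take a short interval around $x$, and spread a small fraction of its mass to its endpoints, preserving the mean. This is feasible. It is strictly profitable unless $H$ is affine on the interval. Since $H$ is not affine around $x_0$, we get $I_P(x_0)=I_H(x_0)=0$, so $x_0=t^*$.

Thus $H$ has the properties listed in part 2. From here on we use only those properties, so Step 4 will also show that they determine $H$.

Let $S$ be the set of points of $(t^*,\bar x)$ at which $H$ is not locally affine. Then $I_H=I_P$ on $S$. Put $\psi=H$ on $[t^*,\bar x]$. If $\bar x<\bar t$, then $I_H(\bar x)=\bar x-m<I_P(\bar x)$. So $H$ is affine just below $\bar x$, and we extend $\psi$ along that line to $\bar t$.

The function $\psi$ is convex, and the measure $\psi''$ has support $S$ in $(t^*,\bar t)$. For any $J\preceq P$,
$$u(J,H)\le\int\psi\,dJ=\int\psi\,dP-\int(I_P-I_J)\,\psi''(dx).$$
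Taking $J=H$ shows that $\int\psi\,dP=\frac12$. So $u(J,H)\le\frac12$ on $\mathcal K$. Equality requires that $J$ be supported in $[t^*,\bar x]$ and that $I_J=I_P$ on $S$.

If $F$ is concave, let $L$ be uniform on $[t^*,2m-t^*]$. The difference $P-L$ is positive at $t^*$, concave up to $2m-t^*$, and nonpositive from there on. So it changes sign once, from positive to negative. The means agree, so $L\preceq P$, and $L$ has the listed properties.

**Step 3. $H$ is generated by a mixed strategy.** In both cases $P$ has mass $\lambda$ at $a_0$, so
$$I_P(x)\ge\lambda(x-a_0).\tag{4}$$
As $H$ is continuous, $I_H<I_P$ just above $a_0$, and $H$ is affine there. Let $[a_0,z]$ be its first maximal affine piece, with slope $\beta$. If $z=\bar x$, then $H(z)=1\ge2\lambda$. Otherwise $z\in S$, and (4) gives $\beta(z-a_0)^2/2\ge\lambda(z-a_0)$, so again $H(z)\ge2\lambda$. With $d=\lambda/\beta$, we thus have $a_0+2d\le z$.

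For $\theta\in(0,d)$, let $J_\theta$ put mass $\lambda$ on each of $a_0+\theta$ and $a_0+2d-\theta$, and coincide with $H$ above $a_0+2d$. The average of $J_\theta$ over a uniform $\theta$ is $H$.

On $[a_0,a_0+2d]$, the convex function $I_{J_\theta}$ lies below its chord $\lambda(x-a_0)$, and hence below $I_P$ by (4). Above this interval it equals $I_H$. So $J_\theta\preceq F^*$. Its lowest point is $a_0+\theta>A(\lambda)$, with mass $\lambda$. By Lemma 1 and its proof, $J_\theta$ is the score distribution of the experiment in part 3. Hence $H\in\mathcal K$, and $H$ is an equilibrium.

**Step 4. Uniqueness.** Let $\tilde H$ be any symmetric equilibrium. Then $u(\tilde H,H)=u(H,\tilde H)=\frac12$. By Steps 1 and 2, $\tilde H$ is supported in $[a_0,\bar x]$, and $I_{\tilde H}=I_H$ on $\bar S=S\cup\{a_0,\bar x\}$.

We first show that $\tilde H$ is continuous and equal to $H$ at each point of $\bar S$. At a point of $S$, the nonnegative functions $I_P-I_{\tilde H}$ and $I_P-I_H$ vanish, and $P$ is continuous. Comparing one-sided derivatives gives the claim. At $a_0$ and $\bar x$ it holds because, by Proposition 2, $\tilde H$ can have an atom only at $m$.

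Let $(z_1,z_2)$ be a component of $[a_0,\bar x]\setminus\bar S$, so that $H$ is affine on it. Let $\Phi(x)=(\tilde H(x-)+\tilde H(x))/2$ be the winning probability of score $x$ against $\tilde H$. Suppose $\Phi(x)>H(x)$ for some $x\in(z_1,z_2)$.

The function $\Phi$ is continuous at $z_1$ and $z_2$ and agrees with $H$ there. So these points have neighborhoods such that pooling mass from both at $x$ strictly raises the payoff against $\tilde H$. For all small $\theta>0$, the distribution $J_\theta$ has mass in both neighborhoods, because $S$ does not meet $(a_0,a_0+2d)$. Pooling a small amount leaves its lowest point at $a_0+\theta>A(\lambda)$, with mass close to $\lambda$. The result is feasible by Lemma 1 and the continuity of $A$.

Hence $u(J_\theta,\tilde H)<\frac12$ for all small $\theta$. But these payoffs are at most $\frac12$ for every $\theta$ and average to $\frac12$, a contradiction. So $\tilde H\le H$ almost everywhere on $(z_1,z_2)$. The two functions have the same integral over this interval, so they coincide on it. Therefore $\tilde H=H$.

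Finally, if $H$ is uniform on $[a_0,2m-a_0]$, then $\mathbb EM=m+(m-a_0)/3$. This gives the stated payoffs. ∎

### Proof of Proposition 5

The reserve is slack, so $Y=\mathbb EM-c$, and each agent earns $1/n$ in symmetric equilibrium. Each agent has the highest type with probability $1/n$, and types are nonnegative. Hence
$$Y^{FI}\le\mathbb E\max_it_i\le\tau\le n\mu.\tag{5}$$

*Part 1.* By Proposition 3, the first inequality needs proof only when $m<\tau$. Let $H$ be the equilibrium score distribution. An idle deviation shows that $H(m-)^{n-1}\le1/n$.

For $x\in(m,\tau)$, choose $\alpha>1/n$ with $b(\alpha)=x$. Since types are nonnegative, $\alpha x\ge\tau/n$. A deviation to the $\alpha$-test shows that $\alpha H(x-)^{n-1}\le1/n$. Combining these and taking limits from the right gives
$$H(x)^{n-1}\le x/\tau\quad\text{for all }x\ge m,\tag{6}$$
the case $x\ge\tau$ being trivial.

Because $H$ has mean $m$, we have $\int_{-\infty}^mH=\int_m^\infty(1-H)$. Below $m$ we have $H^n\le H/n$. Therefore
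$$Y-\mu=\int_m^\infty(1-H^n)\,dx-\int_{-\infty}^mH^n\,dx\ \ge\ \int_m^\infty\Big[1-H\cdot H^{n-1}-(1-H)\cdot\frac1n\Big]dx .$$
The integrand is at least $1-\max\{H^{n-1},1/n\}$. By (6) and $m\ge\tau/n$, this is at least $(1-x/\tau)_+$. Integrating gives $Y-\mu\ge(\tau-m)^2/(2\tau)$, which is the first inequality.

For the second, (5) gives $\mu\ge Y^{FI}/n$. The function $y\mapsto y_+^2/(2\tau)$ has slope at most one on $(-\infty,\tau]$, so
$$\mu+\frac{(\tau-c-\mu)_+^2}{2\tau}\ge\frac{(\tau-c)_+^2}{2\tau}\ge\frac12\Big(1-\frac c\tau\Big)_+^2Y^{FI}.$$

*Part 2.* Let $R=0$. Let the type be uniform on $[0,1]$ with probability $\varepsilon\le1/n$, and uniform on $[0,\varepsilon^2]$ otherwise. Fix $n$, let $\varepsilon\to0$, and take any costs $c\le\tau$. Then $\mu\sim\varepsilon/2$ and $n\varepsilon/2\le\tau\le n\mu$. Since $c\le t^*\le m\to0$,
$$Y^{FI}\ge\mathbb E\big(\max_it_i-t^*\big)_+\ge\tfrac12n\varepsilon(1-\varepsilon)^{n-1}(1-t^*)^2 .$$
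Together with (5), this gives
$$Y^{FI}/\tau\to1\qquad\text{and}\qquad n\mu/\tau\to1.\tag{7}$$
For $c=c_n$, Proposition 3 gives $Y=\mu$ in every equilibrium. So $Y/Y^{FI}\to1/n$.

*Part 3.* We first derive an upper bound for any instance with $m<\tau$. Let $\pi$ be the probability that an agent is idle, and let $x(z)$ be the quantile function of $M$. Put $z_0=H(m)^n$ and $\kappa=(n-1)/n$.

By Proposition 2, almost surely $M=m$ exactly when the winner is idle. This event has probability $n\pi\cdot\frac1n=\pi$. Since $H(m-)^n\le1/n$, we get
$$\pi\le z_0\le\pi+1/n.\tag{8}$$

Above $m$ the distribution $H$ is continuous, so (6) gives $x(z)\ge\tau z^\kappa$ for $z>z_0$. A score above $m$ is the signal of an experiment that is not idle, and signals are nonnegative with mean $\mu$. Substituting $z=H(x)^n$, we obtain
$$\int_{z_0}^1x(z)z^{-\kappa}\,dz=n\int_{(m,\infty)}x\,dH\le n\mu(1-\pi).$$
Using (5) and (8),
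$$\int_{z_0}^1\big(x(z)-\tau z^\kappa\big)dz\le\int_{z_0}^1\big(x(z)z^{-\kappa}-\tau\big)dz\le(n+1)\mu-\tau=:\eta.\tag{9}$$
It follows that
$$Y-\mu\le\int_{z_0}^1(x(z)-m)\,dz\le\eta+\int_0^1(\tau z^\kappa-m)_+\,dz .$$

Now use the priors of part 2 with $c=\gamma\tau$. Let $n\to\infty$, and let $\varepsilon\to0$ fast enough that (7) still holds. Then $\mu/\tau\to0$, $\eta/\tau\to0$ and $m/\tau\to\gamma$. So $\limsup Y/Y^{FI}\le\frac12(1-\gamma)^2$, and part 1 supplies the matching lower bound.

Finally, (6) gives $z_0^\kappa\le m/\tau$, and (9) gives $\int_{z_0}^1(m-\tau z^\kappa)_+\,dz\le\eta$. Hence $z_0\to\gamma$, and $\pi\to\gamma$ by (8). ∎

### Proof of Proposition 6

The proof of Proposition 1 applies with the constraints $p_i\le1$ and $\sum_ip_i\le k$. It shows that $Y$ is the expected sum of the $k$ highest scores, less $kc$.

Let an agent's rank be his quantile in the common score distribution, with ties broken uniformly. An agent of rank $y$ wins with probability
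$$B_n(y)=\Pr\big(\mathrm{Binomial}(n-1,1-y)\le k-1\big).$$
This function is continuous and strictly increasing. The existence proof in Proposition 2 uses no other property of $y^{n-1}$, so a symmetric equilibrium exists.

In the $n$-th equilibrium, consider an agent's experiment, score and rank. Take any subsequence along which they converge in distribution to some $(G,X,U)$, and let $H$ be the law of $X$. As in Step 1 of that proof, $X$ has distribution $J_G$ given $G$, the rank $U$ is uniform, and $H(X-)\le U\le H(X)$.

By the law of large numbers, $B_n(y)\to\mathbf 1_{y>1-\alpha}$ for $y\ne1-\alpha$. Almost every experiment used in equilibrium wins with probability $k/n$. Hence
$$\Pr(U>1-\alpha\mid G)=\alpha\qquad\text{and}\qquad Y/k\to\mathbb E[X\mid U>1-\alpha]-c .$$

Let $\rho=\inf\{x:H(x)>1-\alpha\}$. Any fixed score above $\rho$ wins with probability tending to one. If $\rho<m$, an idle deviation is therefore eventually profitable. If $\rho<b(\alpha)$, so is an $\alpha'$-test with $\alpha'>\alpha$ and $b(\alpha')>\rho$. On the event $\{U>1-\alpha\}$ we thus have
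$$X\ge\rho\ge\max\{m,b(\alpha)\}.$$

For the reverse bound, condition on $G$. If $G$ is idle, then $X=m$. If it is not, then $X\ge m>s^*$ on that event, and $J_G$ coincides with $G$ above $s^*$. The event has conditional probability $\alpha$. So the mean of $X$ on it is at most the average of the top $\alpha$ share of $G$, which is at most $b(\alpha)$ because $G\preceq F$. Hence
$$\mathbb E[X\mid U>1-\alpha]=\max\{m,b(\alpha)\}.$$
This holds for every convergent subsequence, which proves the limit.

Under full information, $Y^{FI}/k+c$ converges to the average of the top $\alpha$ share of $F^*$. If $F(t^*)>1-\alpha$, this average exceeds $b(\alpha)$. If $F(t^*)<1$, then $F^*$ is not degenerate, so the average exceeds $m$. ∎
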